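\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,esint}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Geo}{Geo}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\di}{\mathsf{d}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\RCD}{\mathsf{RCD}}
\newcommand{\MCP}{\mathsf{MCP}}
\newcommand{\Haus}{\mathscr{H}}
\newcommand{\ProbTwo}{\mathscr{P}_2}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
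\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An integral twist condition and optimal transport maps\\ from singular measures under lower Ricci bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that in an $\RCD(K,N)$ space the quadratic optimal transport problem has a unique solution, induced by a map, as soon as the first marginal vanishes on sets of finite codimension-one measure. In noncollapsed spaces it is enough that it vanishes on $(N-1)$-rectifiable sets. Codimension one is sharp in every such space, and the result answers a question of Rajala and Schultz. The proof rests on an integral form of the twist condition, which the squared distance satisfies even though distinct geodesics may meet at zero angle. We also show that optimal maps to intermediate times have bounded variation, with a bound involving only the Ricci curvature, the dimension, the scale and the time.
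\end{abstract}

\section{Introduction}

Let $(\X,\di)$ be a complete and separable metric space, and let $\mu,\nu$ belong to the set $\ProbTwo(\X)$ of probability measures with finite second moment. For the cost $c=\di^2/2$, the Monge problem consists in finding a minimiser of
\begin{equation}\label{eq:M}
\inf\Big\{\int c(x,T(x))\de\mu(x)\,:\,T\colon\X\to\X\text{ Borel},\ T_\#\mu=\nu\Big\}.\tag{M}
\end{equation}
Its relaxation, due to Kantorovich, is
\begin{equation}\label{eq:K}
\min\Big\{\int c\de\pi\,:\,\pi\text{ is a probability measure on }\X\times\X\text{ with marginals }\mu,\nu\Big\}.\tag{K}
\end{equation}
Minimisers of \eqref{eq:K} always exist and are called optimal plans. The basic question is whether an optimal plan has to be induced by a map, that is, of the form $(\id,T)_\#\mu$. When this holds for all optimal plans, both problems have exactly one solution.

In the smooth setting the answer comes from the \emph{twist condition}, the injectivity of $y\mapsto\nabla_xc(x,y)$. It shows that mass can only split where a semiconcave potential fails to be differentiable, and such points lie on countably many Lipschitz hypersurfaces \cite{Zaj79}. For this reason the theorems of Brenier \cite{Bre91} and McCann \cite{McC01} do not really need $\mu$ to be absolutely continuous: it is enough that $\mu$ gives no mass to hypersurfaces, see \cite{McC95,GM96,Gig11}. The same is true in Alexandrov spaces, by the work of Bertrand \cite{Ber08,Ber15} and Rajala--Schultz \cite{RS22}.

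Under synthetic lower bounds on the Ricci curvature, optimal maps were obtained by Gigli \cite{Gig12} in non-branching $\mathsf{CD}(K,N)$ spaces, by Gigli--Rajala--Sturm \cite{GRS16} in $\RCD(K,N)$ spaces, and in \cite{CH15,CM17,Kel17} under non-branching and measure contraction assumptions. All these results, like the recent stability theory of \cite{HZ26}, require $\mu$ to be absolutely continuous with respect to the reference measure $\m$. The existence proofs compare the volumes of sets moving along geodesics, and show only that the set where mass splits is $\m$-negligible. Rajala and Schultz asked in the introduction of \cite{RS22} whether absolute continuity can be relaxed under Ricci bounds.

A different approach was proposed by Li, Magnabosco and Schultz \cite{LMS24}, whose paper is our starting point (see also \cite{AR14}). They formulate the twist condition without derivatives, in terms of the measure of the set where $c(\cdot,y)-c(\cdot,z)$ decreases. For the quadratic cost they treat all measures that are absolutely continuous with respect to some doubling measure, provided that the space is \emph{locally-uniformly non-branching}. This is a lower bound on the angle between distinct geodesics, and it does not follow from a Ricci bound. Indeed, Colding and Naber \cite{CN13} constructed a noncollapsed Ricci limit space with a point at which any two geodesics are tangent along a sequence of scales.

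In this paper we show that the twist condition survives under Ricci bounds in an integral form, and that this form gives the sharp codimension. Throughout, $K\in\R$ and $N\in(1,\infty)$. Our metric measure spaces $(\X,\di,\m)$ are proper, geodesic and not reduced to a point, and $\m$ has full support and is finite on bounded sets. The codimension-one measure is
\[
\m_{-1}(S):=\sup_{\eps>0}\ \inf\Big\{\sum_i\frac{\m(B_{r_i}(x_i))}{r_i}\,:\,S\subset\bigcup_iB_{r_i}(x_i),\ r_i\le\eps\Big\}.
\]
We denote by $\Geo(\X)$ the set of constant speed minimising geodesics on $[0,1]$, constant curves included. The \emph{splitting set} $\Sigma(\Gamma)$ of $\Gamma\subset\X\times\X$ is the set of points from which there start at least two geodesics $\gamma\in\Geo(\X)$ with $(\gamma_0,\gamma_1)\in\Gamma$. In Section \ref{sec:one} we introduce the \emph{integral twist condition}, in short \textbf{[ITC]}, and use it to prove our main result.

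\begin{theorem}\label{thm:main1}
Let $(\X,\di,\m)$ be an $\RCD(K,N)$ space or, more generally, an infinitesimally Hilbertian $\MCP(K,N)$ space. Then the splitting set of every $c$-cyclically monotone set is covered by countably many compact sets of finite $\m_{-1}$-measure.

Consequently, if $\mu\in\ProbTwo(\X)$ vanishes on Borel sets of finite $\m_{-1}$-measure, then for every $\nu\in\ProbTwo(\X)$ there is a unique optimal plan. It is induced by a map $T$, and $\mu$-almost every $x$ is joined to $T(x)$ by a unique geodesic.
\end{theorem}

The codimension cannot be improved in any of these spaces, see Proposition \ref{prop:sharp}. No non-branching assumption is made, and the theorem also applies to the Heisenberg groups \cite{Jui09}, where absolutely continuous marginals were treated in \cite{AR04}. Infinitesimal Hilbertianity cannot simply be dropped, as the plane with the maximum norm shows.

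An $\RCD(K,N)$ space is \emph{noncollapsed} if $\m=\Haus^N$. In this case $N$ is an integer and $\m_{-1}$ is comparable to $\Haus^{N-1}$ on bounded sets \cite{DPG18}. We call a set \emph{$(N-1)$-rectifiable} if it is covered, up to an $\Haus^{N-1}$-null set, by countably many Lipschitz images of subsets of $\R^{N-1}$. In Section \ref{sec:two} we prove the following refinement.

\begin{theorem}\label{thm:main2}
In a noncollapsed $\RCD(K,N)$ space, the splitting set of every $c$-cyclically monotone set is $(N-1)$-rectifiable. The conclusions of Theorem \ref{thm:main1} hold for every $\mu\in\ProbTwo(\X)$ that vanishes on $(N-1)$-rectifiable Borel sets.
\end{theorem}

This extends the theorem of \cite{RS22} from sectional to Ricci bounds, with the difference that no $\Haus^{N-1}$-null remainder appears there. In collapsed spaces we prove rectifiability of the part of the splitting set that consists of regular points (Theorem \ref{thm:rect}). As a special case, the points having several shortest paths to a given closed set form a set of codimension at least one (Corollary \ref{cor:medial}). This goes back to Erd\H{o}s \cite{Erd46} in Euclidean space, whereas for Ricci limit and $\RCD$ spaces the results we know of only give $\m$-negligibility \cite{Hon11,GRS16}.

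In Euclidean space, optimal maps are also of locally bounded variation, being gradients of convex functions. Semiconcavity is not available under Ricci bounds, but in Section \ref{sec:three} we recover this property at all intermediate times.

\begin{theorem}\label{thm:main3}
Let $(\X,\di,\m)$ be an $\RCD(K,N)$ space and let $\mu,\nu$ be probability measures supported in $B_R(o)$, with $\mu\ll\m$. For $t\in(0,1)$, let $T_t(x)$ be the point at time $t$ on the geodesic from $x$ to $T(x)$. Then $T_t$ agrees $\mu$-almost everywhere with a map of bounded variation from $B_R(o)$ to $\X$, whose total variation is at most $C(K,N,R,t)\,\m(B_R(o))$.
\end{theorem}

The statement is false for $t=1$, see Remark \ref{rmk:endpoint}.

Our strategy is to compare the potentials generated by two disjoint sets of targets. Both evolve by the Hamilton--Jacobi equation, so their difference is transported by the average of their gradients. The Laplacian comparison bounds the divergence of this vector field from above. This linearisation is classical in the uniqueness and $L^1$-stability theory of Hamilton--Jacobi equations, see \cite{Lio82,LT01}. We use it for a different purpose, namely to bound the measure of the set where the two potentials are close. The point is that, backwards in time, the two gradients cannot stay close to each other, because they lead to different targets. Related Euclidean estimates, based on convexity, can be found in \cite{AAC92,CDM25}.

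Finally, recall that $\Gamma\subset\X\times\X$ is $c$-cyclically monotone if $\sum_ic(x_i,y_i)\le\sum_ic(x_i,y_{\sigma(i)})$ for all finite families $(x_i,y_i)\in\Gamma$ and all permutations $\sigma$. We use the following standard facts, see \cite[Chapter 5]{Vil09} and \cite[Lemma 2.10]{RS22}.

\begin{prop}\label{prop:cm}
\begin{enumerate}
\item[(i)] The support of an optimal plan is $c$-cyclically monotone.
\item[(ii)] If $\Gamma$ is compact and $c$-cyclically monotone, and $Y$ is its projection on the second factor, there is a continuous $\psi\colon\X\to\R$ such that $y$ minimises $c(x,\cdot)-\psi$ on $Y$ for every $(x,y)\in\Gamma$.
\item[(iii)] If $\Gamma$ is $c$-cyclically monotone, then so is $\Gamma_t:=\{(\gamma_0,\gamma_t):\gamma\in\Geo(\X),\ (\gamma_0,\gamma_1)\in\Gamma\}$ for every $t\in[0,1]$.
\end{enumerate}
\end{prop}

\section{Proof of Theorem \ref{thm:main1}}\label{sec:one}

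We first define the integral twist condition. We then prove it for the quadratic cost and deduce the main result.

\begin{definition}\label{def:ITC}
Let $c$ be a continuous cost. Given a continuous $\psi\colon\X\to\R$ and a nonempty compact set $A\subset\X$, put
\[
\varphi_A(x):=\min_{y\in A}\{c(x,y)-\psi(y)\}.
\]
A \emph{bisector} is a set of the form $\{\varphi_A=\varphi_{A'}\}$ with $A\cap A'=\emptyset$. We say that $c$ satisfies \textbf{[ITC]} if, for all disjoint nonempty compact sets $A,A'$ and every ball $B$, there is a constant $C$ such that
\[
\m\big(\{x\in B:|\varphi_A(x)-\varphi_{A'}(x)|\le r\}\big)\le Cr\qquad\text{for every }r>0\text{ and every }\psi.
\]
\end{definition}

\begin{remark}
Let $c$ be a twisted $C^1$ cost on $\R^n$, and take $A=\{y\}$, $A'=\{z\}$. By the coarea formula, the image of the Lebesgue measure on $B$ under $F=c(\cdot,y)-c(\cdot,z)$ has density
\[
s\mapsto\int_{B\cap\{F=s\}}\frac{\de\Haus^{n-1}(x)}{|\nabla_xc(x,y)-\nabla_xc(x,z)|}.
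\]
For this pair of sets, \textbf{[ITC]} says that the density is bounded. So the two gradients may come close, but only on a small part of each level set.
\end{remark}

From now on $c=\di^2/2$, and we write $\di_y=\di(\cdot,y)$ and $e_t(\gamma)=\gamma_t$. In this section $(\X,\di,\m)$ is an infinitesimally Hilbertian $\MCP(K,N)$ space in the sense of \cite{Oht07}. This class contains the $\RCD(K,N)$ spaces \cite{Raj12}. For $D>0$ set
\[
\Lambda_D:=N+D\sqrt{(N-1)K^-},\qquad K^-:=\max\{-K,0\}.
\]
We use two consequences of $\MCP(K,N)$. The first is the Bishop--Gromov inequality
\begin{equation}\label{eq:BG}
\m(B_R(x))\le C(K,N,D)\,(R/r)^N\,\m(B_r(x)),\qquad 0<r\le R\le D.
\end{equation}
The second is that, for every $y\in\X$ and every Borel set $E\subset\bar B_D(y)$ of positive measure, there is a measure $\Pi$ on $\Geo(\X)$, concentrated on geodesics ending at $y$, with
\begin{equation}\label{eq:MCP}
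(e_0)_\#\Pi=\m|_E,\qquad (e_t)_\#\Pi\le(1-t)^{-\Lambda_D}\,\m\quad\text{for }t\in[0,1).
\end{equation}
This follows from the definition and the inequality $\sinh(sa)\ge se^{-(1-s)a}\sinh a$, valid for $s\in[0,1]$ and $a\ge0$.

For a locally Lipschitz function $f$ we denote by $|\nabla f|$ its minimal weak upper gradient \cite{AGS14a}. Infinitesimal Hilbertianity means that $|\nabla f|^2$ comes from a symmetric bilinear form $\scal{\nabla f}{\nabla g}$. This form is local and obeys the chain and Leibniz rules \cite{Gig15}. For a constant $\lambda$, we write $\Delta f\le\lambda$ on $E$ if
\[
-\int\scal{\nabla\zeta}{\nabla f}\de\m\le\lambda\int\zeta\de\m
\]
for every Lipschitz $\zeta\ge0$ with compact support contained in $E$. The next lemma is Gigli's Laplacian comparison \cite{Gig15}. We repeat his argument to show that \eqref{eq:MCP} suffices.

\begin{lemma}\label{lem:lap}
For every $y\in\X$ we have $|\nabla(\di_y^2/2)|=\di_y$ almost everywhere, and $\Delta(\di_y^2/2)\le\Lambda_D$ on $\bar B_D(y)$.
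\end{lemma}

\begin{proof}
Let $q=\di_y^2/2$ and $E=\bar B_D(y)$, and take $\Pi$ as in \eqref{eq:MCP}. Its geodesics stay in $E$, and on the time interval $[0,1/2]$ it is a multiple of a test plan. For every locally Lipschitz $h$, the upper gradient inequality and Young's inequality therefore give
\[
\limsup_{t\downarrow0}\int\frac{h(\gamma_0)-h(\gamma_t)}{t}\de\Pi\le\frac12\int_E|\nabla h|^2\de\m+\frac12\int_E\di_y^2\de\m.
\]
Take $h=q+\eps\zeta$, where $\eps\ge0$ and $\zeta\ge0$ is Lipschitz and supported in $E$. Using $q(\gamma_t)=(1-t)^2q(\gamma_0)$ and \eqref{eq:MCP}, we find
\[
\frac12\int_E\di_y^2\de\m-\eps\Lambda_D\int\zeta\de\m\le\frac12\int_E|\nabla(q+\eps\zeta)|^2\de\m.
\]
Since $|\nabla q|\le\di_y$, the case $\eps=0$ proves the first claim. The second follows by comparing the terms of first order in $\eps$.
\end{proof}

\begin{lemma}\label{lem:two}
Suppose that $\Delta f\le\lambda$ and $\Delta g\le\lambda$ on $E$. Then $\Delta\min\{f,g\}\le\lambda$ on $E$. Moreover, if $F=f-g$ and $\beta\in C^1_c(\R)$ is nonnegative with $\int\beta=1$, then
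\[
\int\zeta\,\beta(F)|\nabla F|^2\de\m\le\lambda\int\zeta\de\m+\int|\nabla\zeta|\max\{|\nabla f|,|\nabla g|\}\de\m
\]
for every Lipschitz $\zeta\ge0$ with compact support in $E$.
\end{lemma}

\begin{proof}
Let $H(s)=\int_{-\infty}^s\beta$. Test the inequality for $g$ with $\zeta H(F)$ and the one for $f$ with $\zeta(1-H(F))$. Their sum is
\[
\int\zeta\,\beta(F)|\nabla F|^2\de\m-\int\scal{\nabla\zeta}{H(F)\nabla g+(1-H(F))\nabla f}\de\m\le\lambda\int\zeta\de\m,
\]
which gives the estimate. To obtain the first claim, drop the first term and let $H$ converge pointwise to the indicator function of $(0,\infty)$.
\end{proof}

\begin{theorem}\label{thm:ITC}
The cost $\di^2/2$ satisfies \textbf{[ITC]}. More precisely, let $A,A'\subset\bar B_R(o)$ be nonempty compact sets at distance $\delta>0$, and let $\Lambda=\Lambda_{6R}$. Then, for every $\psi$ and every $r>0$,
\[
\m\big(\{x\in\bar B_R(o):|\varphi_A(x)-\varphi_{A'}(x)|\le r\}\big)\le\frac{2r}{R^2}\Big(\frac{5R}{\delta}\Big)^{2\Lambda}\m(B_{5R}(o)).
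\]
\end{theorem}

\begin{proof}
All balls in this proof are centred at $o$. It suffices to show that
\begin{equation}\label{eq:goal}
R^2\int_{\bar B_R}\beta(\varphi_A-\varphi_{A'})\de\m\le\Big(\frac{5R}{\delta}\Big)^{2\Lambda}\m(B_{5R})
\end{equation}
for every nonnegative $\beta\in C_c^1(\R)$ with $\int\beta=1$. If we approximate $A$ and $A'$ by finite subsets, the potentials converge uniformly on $\bar B_R$ and the distance between the sets does not decrease. So we may assume that $A$ and $A'$ are finite. Translating $\beta$, we may also assume that $\max_A\psi=\max_{A'}\psi=0$. For $t\in(0,1]$ define
\[
f_t=\min_{y\in A}\Big\{\frac{\di_y^2}{2t}-\psi(y)\Big\},\qquad g_t=\min_{y\in A'}\Big\{\frac{\di_y^2}{2t}-\psi(y)\Big\},\qquad F_t=f_t-g_t,\qquad w_t=\frac{f_t+g_t}{2}.
\]
These functions are locally Lipschitz in $(t,x)$, and $F_1=\varphi_A-\varphi_{A'}$.

By Lemmas \ref{lem:lap} and \ref{lem:two}, the Laplacians of $f_t$, $g_t$ and $w_t$ are at most $\Lambda/t$ on $\bar B_{5R}$. On the same ball, $|\nabla f_t|$ and $|\nabla g_t|$ are at most $6R/t$. Lemma \ref{lem:two} with $\zeta=\min\{1,(5-\di_o/R)^+\}$ gives
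\begin{equation}\label{eq:energy}
\int_{B_{4R}}\beta(F_t)|\nabla F_t|^2\de\m\le\frac{\Lambda+6}{t}\,\m(B_{5R}).
\end{equation}

By Lemma \ref{lem:lap}, each function $\di_y^2/(2t)-\psi(y)$ solves $\partial_tu+\frac12|\nabla u|^2=0$. By locality, so do $f$ and $g$, for almost every $t$ and $\m$-almost everywhere. Taking the difference and the average of the two equations, we obtain
\begin{equation}\label{eq:transport}
\partial_tF+\scal{\nabla F}{\nabla w}=0,\qquad
\partial_tw+|\nabla w|^2=\frac12|\nabla w|^2-\frac18|\nabla F|^2\ge-\frac18|\nabla F|^2.
\end{equation}

Now consider the nonnegative function
\[
\rho_t:=\beta(F_t)\,(3R^2-w_t)^+.
\]
Since $\psi\le0$ on $A\cup A'$, we have
\[
w_t(x)\ge\frac{\di(x,A)^2+\di(x,A')^2}{4t}\ge\frac{\delta^2}{8t}.
\]
The first inequality shows that $\{w_t<3R^2\}\subset B_{4R}$ for $t\le1$. The second shows that $\rho_{t_0}\equiv0$ for $t_0:=(\delta/5R)^2<1$. By \eqref{eq:transport} and the chain rule,
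\[
\partial_t\rho+\scal{\nabla\rho}{\nabla w}\le\frac18\,\beta(F)|\nabla F|^2\,\mathbf 1_{B_{4R}}.
\]
The function $I(t)=\int\rho_t\de\m$ is Lipschitz on $[t_0,1]$. We test $\Delta w_t\le\Lambda/t$ with $\rho_t$ and use \eqref{eq:energy} and $\Lambda\ge1$. This yields, for almost every $t$,
\[
I'(t)\le\frac{\Lambda}{t}I(t)+\frac{\Lambda+6}{8t}\,\m(B_{5R})\le\frac{\Lambda}{t}\big(I(t)+\m(B_{5R})\big).
\]
As $I(t_0)=0$, we conclude that $I(1)\le t_0^{-\Lambda}\m(B_{5R})$. Finally, the normalisation of $\psi$ gives $w_1\le2R^2$ on $\bar B_R$. Hence $\rho_1\ge R^2\beta(F_1)$ there, and \eqref{eq:goal} follows.
\end{proof}

\begin{corollary}\label{cor:bisector}
Let $Z=\{F=0\}$ be a bisector, where $F=\varphi_A-\varphi_{A'}$. Then:
\begin{enumerate}
\item[(i)] $Z$ is closed, $\m(Z)=0$, and bounded subsets of $Z$ have finite $\m_{-1}$-measure;
\item[(ii)] the set of $x\in Z$ such that $F(p)=o(\di(p,x))$ as $p\to x$ is $\m_{-1}$-null.
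\end{enumerate}
\end{corollary}

\begin{proof}
The function $F$ is Lipschitz on bounded sets, so $Z$ is closed. Letting $r\to0$ in \textbf{[ITC]} gives $\m(Z)=0$.

Let $S$ be a bounded set, $B_r(S)$ its open $r$-neighbourhood, and $\{x_i\}$ a maximal $2r$-separated subset of $S$. The balls $B_r(x_i)$ are disjoint and the balls $B_{2r}(x_i)$ cover $S$. By \eqref{eq:BG},
\[
\m_{-1}(S)\le C\liminf_{r\downarrow0}\frac{\m(B_r(S))}{r}.
\]
Fix a ball $\bar B_R(o)$ and consider the closed sets
\[
S_{\eps,j}=\big\{x\in\bar B_R(o):|F(p)|\le\eps\,\di(p,x)\text{ for all }p\in B_{1/j}(x)\big\},
\]
which increase with $j$. For $r<1/j$ we have $B_r(S_{\eps,j})\subset B_{R+1}(o)\cap\{|F|\le\eps r\}$. Thus \textbf{[ITC]} gives $\m_{-1}(S_{\eps,j})\le C\eps$, with $C$ independent of $\eps$ and $j$. Choosing for $\eps$ a Lipschitz constant of $F$ on $B_{R+1}(o)$ completes the proof of (i). Letting $j\to\infty$ and then $\eps\to0$ proves (ii).
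\end{proof}

\begin{lemma}\label{lem:cover}
If $\Gamma$ is $c$-cyclically monotone, then $\Sigma(\Gamma)$ is contained in a countable union of bisectors.
\end{lemma}

\begin{proof}
Passing to the closure and exhausting it by bounded sets, we may assume that $\Gamma$ is compact. Then each $\Gamma_t$ is compact and $c$-cyclically monotone. Two distinct geodesics differ at some rational time. So it is enough to cover, for fixed $t$, the set of those $x$ for which there are $y\ne z$ with $(x,y),(x,z)\in\Gamma_t$.

Let $Y$ and $\psi$ be given by Proposition \ref{prop:cm}(ii) for $\Gamma_t$. Consider the intersections of $Y$ with the closed balls of rational radius centred in a countable dense set. Among them there are two disjoint sets $A\ni y$ and $A'\ni z$, and then $\varphi_A(x)=\varphi_Y(x)=\varphi_{A'}(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main1}]
The first assertion follows from Lemma \ref{lem:cover} and Corollary \ref{cor:bisector}(i). For the second we only use that $\mu$ vanishes on every bisector. Let $\pi$ be an optimal plan and $\Gamma=\supp\pi$. By Lemma \ref{lem:cover}, $\Sigma(\Gamma)$ lies in a $\mu$-null Borel set $S$. So $\pi$ is concentrated on $\Gamma\setminus(S\times\X)$, which is a Borel graph whose pairs are joined by unique geodesics. In particular $\pi$ is induced by a map. The average of two different optimal plans would be an optimal plan that is not induced by a map, so $\pi$ is unique.
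\end{proof}

We conclude the section by showing that the codimension is optimal.

\begin{prop}\label{prop:sharp}
In every space as in Theorem \ref{thm:main1} there are compactly supported probability measures $\mu\ll\m_{-1}$ and $\nu$ such that no optimal plan is induced by a map.
\end{prop}

\begin{proof}
Choose $o\in\X$ and $0<r<D$ such that $\bar B_D(o)\setminus\bar B_r(o)$ has positive measure, and let $S=\{\di_o=r\}$. We claim that $\m_{-1}(S)>0$. Take $\Pi$ as in \eqref{eq:MCP} with $y=o$ and $E=\bar B_D(o)\setminus\bar B_r(o)$, and cover $S$ by balls $B_{r_i}(x_i)$ with $r_i\le r/2$. Almost every geodesic crosses $S$. Hence, for some $i$, it spends a time at least $r_i/D$ in $B_{2r_i}(x_i)$ before the time $1-r/(2D)$. Integrating with respect to $\Pi$,
\[
\m(E)\le D\Big(\frac{2D}{r}\Big)^{\Lambda_D}\sum_i\frac{\m(B_{2r_i}(x_i))}{r_i},
\]
and the claim follows from \eqref{eq:BG}.

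The set $\{(x,x):x\in S\}\cup(S\times\{o\})$ is $c$-cyclically monotone and has splitting set $S$. By Theorem \ref{thm:main1}, some compact $S'\subset S$ has positive and finite $\m_{-1}$-measure. Let $\mu$ be the normalised restriction of $\m_{-1}$ to $S'$, and let $\nu=\frac12(\mu+\delta_o)$. Every plan pays exactly $r^2/4$ for the mass that it sends to $o$, so it is optimal only if the remaining mass stays in place. The only optimal plan is therefore $\frac12(\id,\id)_\#\mu+\frac12\mu\otimes\delta_o$, which is not induced by a map.
\end{proof}

\section{Proof of Theorem \ref{thm:main2}}\label{sec:two}

In this section $(\X,\di,\m)$ is an $\RCD(K,N)$ space, not necessarily noncollapsed. We denote by $\Reg_k$ the set of points at which the only measured tangent space is $\R^k$. We show that geodesics have initial velocities at $\m_{-1}$-almost every point of $\Reg_k$. Different geodesics might still have the same velocity, and Corollary \ref{cor:bisector}(ii) will take care of this possibility.

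We need the following known results.
\begin{enumerate}
\item[(R1)] The Poincar\'e inequality $\fint_{B_r}|f-\fint_{B_r}f|\de\m\le C(K,N)\,r\fint_{B_{2r}}|\nabla f|\de\m$ holds for $r\le1$ \cite{Raj12}.
\item[(R2)] A Lipschitz harmonic function on a ball agrees, on each smaller concentric ball, with a function in $H^{2,2}(\X)$. For two such functions, $\scal{\nabla u}{\nabla v}$ is locally Sobolev, with gradient bounded by $|\Hess u||\nabla v|+|\Hess v||\nabla u|$. See \cite{Gig18} and \cite[Section 1.2]{BPS21}.
\item[(R3)] If $x\in\Reg_k$ and $\delta>0$, then every sufficiently small ball $B_r(x)$ carries a \emph{$\delta$-splitting map} \cite[Proposition 1.4]{BPS21}. This is a harmonic $C(N)$-Lipschitz map $u\colon B_r(x)\to\R^k$ such that, for all $a,b$,
\[
r^2\fint_{B_r(x)}|\Hess u_a|^2\de\m\le\delta,\qquad\fint_{B_r(x)}|\scal{\nabla u_a}{\nabla u_b}-\delta_{ab}|\de\m\le\delta.
\]
\item[(R4)] Along a pointed measured Gromov--Hausdorff convergent sequence of $\RCD(K,N)$ spaces, a uniform limit of equi-Lipschitz harmonic functions on balls is harmonic, and the Dirichlet energies on smaller concentric balls converge \cite[Theorem 4.4]{AH18}.
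\item[(R5)] Let $(\mu_t)$ be a Wasserstein geodesic whose endpoints have bounded densities and compact supports, and let $u\in H^{2,2}(\X)$. Then $t\mapsto\int u\de\mu_t$ is $C^2$, with first derivative $-\int\scal{\nabla u}{\nabla\phi_t}\de\mu_t$ and second derivative $\int\Hess u(\nabla\phi_t,\nabla\phi_t)\de\mu_t$. Here $(s-t)\phi_t$ is a Kantorovich potential from $\mu_t$ to $\mu_s$ for some $s\ne t$ \cite{GT21}.
\end{enumerate}

\begin{definition}
A Lipschitz harmonic map $u\colon U\to\R^k$ on an open ball $U$ is a \emph{good chart} at $x\in U\cap\Reg_k$ if
\[
\limsup_{s\downarrow0}\ s\fint_{B_s(x)}|\Hess u|^2\de\m<\infty
\]
and the matrices $G_s(x):=\big(\fint_{B_s(x)}\scal{\nabla u_a}{\nabla u_b}\de\m\big)_{a,b}$ converge as $s\downarrow0$ to an invertible matrix $G(x)$.
\end{definition}

The next lemma uses the standard propagation of the splitting property in codimension one, as in \cite{BPS23}.

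\begin{lemma}\label{lem:charts}
There is a countable family of maps which contains a good chart at $\m_{-1}$-almost every point of $\Reg_k$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $K$ and $N$. Let $u$ be a $\delta$-splitting map on $B_{4r}(p)$, with $r\le1$. Let $W$ be the set of $x\in B_r(p)$ such that
\begin{equation}\label{eq:bad}
s\fint_{B_s(x)}|\Hess u|^2\de\m>\frac{\sqrt\delta}{r}\qquad\text{for some }s\in(0,2r].
\end{equation}
If $x\in B_r(p)\setminus W$, then (R1) and (R2) give $|G_s(x)-G_{s'}(x)|\le C\delta^{1/4}(s/r)^{1/2}$ for $s/2\le s'\le s\le r$. Moreover $|G_r(x)-\mathrm{Id}|\le C\delta$. So, for $\delta$ small, $u$ is a good chart at all points of $\Reg_k\cap B_r(p)\setminus W$.

For $s\ge r/10$ the left-hand side of \eqref{eq:bad} is at most $C\delta/r$. So, for $\delta$ small, \eqref{eq:bad} forces $s<r/10$. By the Vitali covering lemma, any $W'\subset W$ is covered by balls $B_{5s_i}(x_i)$, where $x_i\in W'$, the balls $B_{s_i}(x_i)$ are disjoint, and $(x_i,s_i)$ satisfies \eqref{eq:bad}. Thus $5s_i\le r/2$ and
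\[
\sum_i\frac{\m(B_{5s_i}(x_i))}{5s_i}\le\frac{Cr}{\sqrt\delta}\int_{B_{4r}(p)}|\Hess u|^2\de\m\le C\sqrt\delta\,\frac{\m(B_r(p))}{r}\le\frac12\,\frac{\m(B_r(p))}{r},
\]
once $\delta=\delta(K,N)$ is fixed small enough.

By (R3), $\Reg_k$ is a countable union of bounded sets $E$ with the following property: for some $r_0\le1$, every ball $B_{4r}(p)$ with $p\in E$ and $r\le r_0$ carries a $\delta$-splitting map. Cover such a set $E$ by finitely many balls of radius $r_0$ centred in $E$. Apply the construction above to each ball, with $W'=W\cap E$, then to each of the new balls, and so on. Countably many maps are used. The points of $E$ at which none of them is a good chart are covered by the balls of every generation. From one generation to the next, both the bound on the radii and the sum of the ratios $\m(B_r)/r$ decrease by a factor of at least two. Hence these points form an $\m_{-1}$-null set.
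\end{proof}

In the next two statements $u$ is a good chart at a fixed point $x$, and
\[
\bar u:=G(x)^{-1/2}\,(u-u(x)).
\]
Constants may depend on $u$ and $x$. It is important that part (ii) below holds for every geodesic, and not only for almost every one.

\begin{lemma}\label{lem:affine}
\begin{enumerate}
\item[(i)] As $r\downarrow0$, we have $\sup_{p,q\in B_r(x)}\big||\bar u(p)-\bar u(q)|-\di(p,q)\big|=o(r)$.
\item[(ii)] There are $C,\alpha>0$ such that, for all small $r$ and every $\sigma\in\Geo(\X)$ contained in $B_r(x)$,
\[
|\bar u(\sigma_0)+\bar u(\sigma_1)-2\bar u(\sigma_{1/2})|\le Cr^{1+\alpha}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $r_j\downarrow0$. The spaces rescaled by $1/r_j$ at $x$ converge to $\R^k$. Along a subsequence, $\bar u/r_j$ converges locally uniformly to a Lipschitz map $\R^k\to\R^k$ that fixes the origin. By (R4) the limit is harmonic, hence linear. By (R4) and polarisation, the Gram matrix of its components is $\lim_jG(x)^{-1/2}G_{r_j}(x)G(x)^{-1/2}=\mathrm{Id}$. So every such limit is an isometry, which proves (i).

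(ii) Let $z=\sigma_{1/2}$, $\Lambda=\Lambda_1$ and $\eta\in(0,1/2)$. Define
\[
\mathcal E:=\tfrac12\big(\di_{\sigma_0}^2+\di_{\sigma_1}^2+\di_z^2\big)-\tfrac14\di(\sigma_0,\sigma_1)^2,\qquad\Omega:=\{\mathcal E<\eta^2r^2/2\}.
\]
We have $\mathcal E(z)=0$ and $\mathcal E\ge\di_z^2/2$, and $\mathcal E$ is $Cr$-Lipschitz on $B_r(z)$. Therefore
\begin{equation}\label{eq:Omega}
B_{\eta^2r/C}(z)\subset\Omega\subset B_{\eta r}(z).
\end{equation}
By Lemma \ref{lem:lap}, $\Delta\mathcal E\le3\Lambda$ on $B_r(z)$. Testing with $(\eta^2r^2/2-\mathcal E)^+$ gives $\fint_\Omega|\nabla\mathcal E|^2\de\m\le C\eta^2r^2$. Since $|\nabla\di_z^2|\le2\eta r$ on $\Omega$, we deduce that
\begin{equation}\label{eq:opposite}
\fint_\Omega\big|\nabla(\di_{\sigma_0}^2+\di_{\sigma_1}^2)\big|\de\m\le C\eta r.
\end{equation}

Fix $p\in\{\sigma_0,\sigma_1\}$. Let $(\mu_t)$ be the Wasserstein geodesic from $\m|_\Omega/\m(\Omega)$ to $\delta_p$ provided by \eqref{eq:MCP}. It is concentrated in $B_{3r}(x)$. By \eqref{eq:BG}, \eqref{eq:MCP} and \eqref{eq:Omega},
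\[
\mu_t\le C\eta^{-3\Lambda}\,\frac{\m}{\m(B_{3r}(x))}\qquad\text{for }t\le1-\eta.
\]
We apply (R5) on $[0,1-\eta]$ to $h(t)=\int\bar u\de\mu_t$. For $t<1-\eta$ we can take $\phi_t=\di_p^2/(2(1-t))$, and $|\nabla\phi_t|\le2r$ holds $\mu_t$-almost everywhere. Hence $|h'(0)|\le Cr$ and, since $u$ is a good chart,
\[
|h''(t)|\le Cr^2\eta^{-3\Lambda}\fint_{B_{3r}(x)}|\Hess\bar u|\de\m\le C\eta^{-3\Lambda}r^{3/2}.
\]
Moreover, $|h(0)-\bar u(z)|$ and $|h(1-\eta)-\bar u(p)|$ are at most $C\eta r$. Taylor's formula yields
\[
\Big|\bar u(p)-\bar u(z)+\frac12\fint_\Omega\scal{\nabla\bar u}{\nabla\di_p^2}\de\m\Big|\le C\big(\eta r+\eta^{-3\Lambda}r^{3/2}\big).
\]
To conclude, add the estimates for $p=\sigma_0$ and $p=\sigma_1$, use \eqref{eq:opposite}, and choose $\eta=r^\alpha$ with $\alpha=1/(6\Lambda+2)$.
\end{proof}

Given $\psi$ and $A$ as in Definition \ref{def:ITC}, let $\G_A(p)$ be the set of geodesics from $p$ to a point of $A$ that realises the minimum $\varphi_A(p)$. We call \emph{dyadic} the numbers $2^{-j}$ with $j\in\mathbb N$.

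\begin{prop}\label{prop:variation}
For every $\gamma\in\Geo(\X)$ with $\gamma_0=x$, the velocity $v(\gamma):=\lim_j2^j\bar u(\gamma_{2^{-j}})\in\R^k$ exists. Moreover, for all $\psi$ and $A$,
\[
\varphi_A(p)=\varphi_A(x)-\sup_{\gamma\in\G_A(x)}v(\gamma)\cdot\bar u(p)+o(\di(p,x))\qquad\text{as }p\to x.
\]
\end{prop}

\begin{proof}
For a geodesic $\gamma$ of length at most $L$, set $q_\gamma(t)=(\bar u(\gamma_t)-\bar u(\gamma_0))/t$. If $t$ is small and $\di(\gamma_0,x)\le t$, then Lemma \ref{lem:affine}(ii), applied to $\gamma|_{[0,2t]}$, gives $|q_\gamma(2t)-q_\gamma(t)|\le C_Lt^\alpha$. Summing, we obtain
\[
|q_\gamma(\tau)-q_\gamma(t)|\le C_L\tau^\alpha\qquad\text{for small dyadic }t,\tau\text{ with }\di(\gamma_0,x)\le t\le\tau.
\]
This proves that $v(\gamma)$ exists when $\gamma_0=x$. It also gives a continuity property. Suppose that geodesics $\gamma^j$ converge uniformly to $\gamma$ with $\gamma_0=x$, and that $t_j\to0$ are dyadic with $t_j\ge\di(\gamma^j_0,x)$. Comparing with a fixed $\tau$ and then letting $\tau\to0$, we find
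\begin{equation}\label{eq:cont}
q_{\gamma^j}(t_j)\to v(\gamma).
\end{equation}

Next, recall that
\begin{equation}\label{eq:convex}
\di^2(p,y)\le\frac{\di^2(p,z)}{t}+\frac{\di^2(z,y)}{1-t}\qquad\text{for }t\in(0,1),
\end{equation}
with equality exactly when $z$ is the point at time $t$ of a geodesic from $p$ to $y$. It follows that
\begin{equation}\label{eq:support}
\varphi_A(p')-\varphi_A(p)\le\frac{\di^2(p',\gamma_t)-\di^2(p,\gamma_t)}{2t}\qquad\text{for all }p,p'\in\X\text{ and }\gamma\in\G_A(p).
\end{equation}

It is enough to check the expansion along a subsequence of any given sequence $p_j\to x$ with $r_j:=\di(p_j,x)>0$. So we may assume that $\bar u(p_j)/r_j$ converges to a unit vector $\xi$, and that some $\gamma^j\in\G_A(p_j)$ converge to a geodesic $\gamma^\infty$, which then belongs to $\G_A(x)$. Fix $M\ge1$ and choose dyadic $t_j\in[Mr_j,2Mr_j)$. For every $\gamma\in\G_A(x)$, inequality \eqref{eq:support} and Lemma \ref{lem:affine}(i) give
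\begin{align*}
\varphi_A(p_j)-\varphi_A(x)&\le-q_\gamma(t_j)\cdot\bar u(p_j)+\frac{|\bar u(p_j)|^2}{2t_j}+o(r_j),\\
\varphi_A(x)-\varphi_A(p_j)&\le q_{\gamma^j}(t_j)\cdot\bar u(p_j)+\frac{|\bar u(p_j)|^2}{2t_j}+o(r_j).
\end{align*}
Divide by $r_j$, use \eqref{eq:cont}, and let first $j\to\infty$ and then $M\to\infty$. We find that every limit point of $(\varphi_A(x)-\varphi_A(p_j))/r_j$ is at least $v(\gamma)\cdot\xi$ for all $\gamma\in\G_A(x)$, and at most $v(\gamma^\infty)\cdot\xi$. It therefore equals $\sup_{\gamma\in\G_A(x)}v(\gamma)\cdot\xi$. As these velocities form a bounded set, the expansion follows.
\end{proof}

\begin{theorem}\label{thm:rect}
Let $Z$ be a bisector in an $\RCD(K,N)$ space. Then, for every $k$, the set $Z\cap\Reg_k$ is covered up to an $\m_{-1}$-null set by countably many sets that are bi-Lipschitz to subsets of $\R^{k-1}$. The same holds with $Z$ replaced by the splitting set of a $c$-cyclically monotone set.
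\end{theorem}

\begin{proof}
By Lemma \ref{lem:cover} it suffices to treat a bisector $Z=\{\varphi_A=\varphi_{A'}\}$. By Lemma \ref{lem:charts} we may fix a map $u\colon U\to\R^k$ and consider only the points $x\in Z\cap\Reg_k$ at which it is a good chart. Let $\varphi=\varphi_{A\cup A'}$, and note that $\G_{A\cup A'}(x)=\G_A(x)\cup\G_{A'}(x)$ for $x\in Z$.

\textbf{Case 1}: all geodesics in $\G_{A\cup A'}(x)$ have the same velocity.

By Proposition \ref{prop:variation}, $\varphi_A(p)-\varphi_{A'}(p)=o(\di(p,x))$. By Corollary \ref{cor:bisector}(ii), these points form an $\m_{-1}$-null set.

\textbf{Case 2}: two geodesics in $\G_{A\cup A'}(x)$ have different velocities $v_1\ne v_2$.

Here we use the classical cone argument, cf.\ \cite{AAC92,RS22}. Choose $a\ne b$ in $\mathbb Q^k$ sufficiently close to $-G(x)^{-1/2}v_1$ and $-G(x)^{-1/2}v_2$. By Lemma \ref{lem:affine}(i) and Proposition \ref{prop:variation}, there is $j\in\mathbb N$ such that $B_{1/j}(x)\subset U$ and, for all $p\in B_{1/j}(x)$, the vector $\xi=u(p)-u(x)$ satisfies
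\begin{equation}\label{eq:cone}
|\xi|\ge\frac{\di(p,x)}{j},\qquad\varphi(p)-\varphi(x)\le\min\{a\cdot\xi,\,b\cdot\xi\}+\frac14|a-b||\xi|.
\end{equation}
Let $Z_{a,b,j}$ be the set of points $x$ with this property. There are countably many such sets. If $x,p\in Z_{a,b,j}$ and $\di(x,p)<1/j$, we can add the second inequality in \eqref{eq:cone} to the one with $x$ and $p$ exchanged. The result is
\[
|(a-b)\cdot\xi|\le\frac12|a-b||\xi|.
\]
So the orthogonal projection $P$ onto $(a-b)^\perp$ satisfies $|P\xi|\ge|\xi|/2\ge\di(p,x)/(2j)$. Hence $P\circ u$ is bi-Lipschitz on each subset of $Z_{a,b,j}$ of diameter less than $1/j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main2}]
In a noncollapsed space, $\X\setminus\Reg_N$ is the union of a set of Hausdorff dimension at most $N-2$ \cite{DPG18} and of a subset of the boundary, which is $(N-1)$-rectifiable by \cite[Theorem 1.4]{BNS22}. Since $\m_{-1}$ and $\Haus^{N-1}$ have the same null sets, Theorem \ref{thm:rect} shows that bisectors and splitting sets are $(N-1)$-rectifiable. In particular $\mu$ vanishes on every bisector, which is all that was used in the proof of Theorem \ref{thm:main1}.
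\end{proof}

For a closed set $Y$, the set of pairs $(x,y)$ with $y\in Y$ and $\di(x,y)=\di(x,Y)$ is $c$-cyclically monotone. This gives the following consequence.

\begin{corollary}\label{cor:medial}
Let $Y$ be a nonempty closed subset of an $\RCD(K,N)$ space, possibly a single point. The set of points joined to $Y$ by more than one shortest path has $\sigma$-finite $\m_{-1}$-measure. If the space is noncollapsed, this set is $(N-1)$-rectifiable.
\end{corollary}

\section{Proof of Theorem \ref{thm:main3}}\label{sec:three}

In this section $(\X,\di,\m)$ is again an $\RCD(K,N)$ space. We extend the argument of Theorem \ref{thm:ITC} from two solutions of the Hamilton--Jacobi equation to arbitrarily many. We combine them through Gibbs weights, as is done in entropic optimal transport.

\begin{definition}[\cite{Amb90,Mir03}]
For an open set $U$ and $v\in L^1_{\rm loc}(U)$, the total variation $|Dv|(U)$ is the infimum of $\liminf_j\int_U|\nabla v_j|\de\m$ over locally Lipschitz functions $v_j\to v$ in $L^1_{\rm loc}(U)$. The total variation of a bounded measurable map $S\colon U\to\X$ is
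\[
\sup\sum_l|D(g_l\circ S)|(U_l),
\]
where the supremum is over finite families of disjoint open sets $U_l\subset U$ and $1$-Lipschitz functions $g_l\colon\X\to\R$. The map has bounded variation if this quantity is finite.
\end{definition}

For a bounded $L$-Lipschitz function $f$, let $Q_0f=f$ and $Q_\tau f(x)=\min_p\{f(p)+\di^2(x,p)/(2\tau)\}$. This function is Lipschitz in $(\tau,x)$ and $2L$-Lipschitz in $x$. It solves $\partial_\tau Q_\tau f+\frac12|\nabla Q_\tau f|^2=0$ almost everywhere, by \cite[Section 3]{AGS14a} and the equality between slope and weak gradient \cite{Che99}. We also use the heat semigroup $P_s$. It is symmetric, preserves bounded Lipschitz functions, and is given by probability kernels with $W_2(P_s\delta_x,P_s\delta_p)\le e^{-Ks}\di(x,p)$ \cite{AGS14b,AGMR15}. The next lemma is a known consequence of this contraction, cf.\ \cite{Kuw10,MS21}.

\begin{lemma}\label{lem:HL}
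Let $f$ be $L$-Lipschitz and constant outside a bounded set, and let $\lambda\ge0$. Then $\Delta f\le\lambda$ on $\X$ if and only if $P_sf\le f+\lambda s$ for all $s>0$. In this case $\Delta Q_\tau f\le\lambda+4K^-L^2$ on $\X$ for all $\tau\in[0,1]$.
\end{lemma}

\begin{proof}
Subtracting a constant, we may assume that $f$ has compact support. For a compactly supported Lipschitz $\zeta\ge0$ we have $\frac{\mathrm d}{\mathrm ds}\int\zeta P_sf\de\m=-\int\scal{\nabla P_s\zeta}{\nabla f}\de\m$. If $\Delta f\le\lambda$, we test with $P_s\zeta$ multiplied by a cut-off equal to $1$ near $\supp f$, and find that this derivative is at most $\lambda\int\zeta\de\m$. This proves one implication. The other follows by evaluating the derivative at $s=0$.

Let $p$ realise the minimum in $Q_\tau f(x)$, so that $\di(x,p)\le2\tau L$. Integrate the inequality $Q_\tau f(x')\le f(p')+\di^2(x',p')/(2\tau)$ against an optimal plan between $P_s\delta_x$ and $P_s\delta_p$. We obtain
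\[
P_sQ_\tau f(x)\le P_sf(p)+e^{-2Ks}\,\frac{\di^2(x,p)}{2\tau}\le Q_\tau f(x)+\lambda s+2L^2\big(e^{2K^-s}-1\big).
\]
The function $Q_\tau f$ has compact support. We conclude by integrating against $\zeta$ and differentiating at $s=0$.
\end{proof}

Let $I$ be a finite set. For $a\in\R^I$ put $p_i(a)=e^{-a_i}/\sum_je^{-a_j}$. For $s\in\R^I$ write $\E s=\sum_ip_is_i$ and $V_s=\E[(s-\E s)^2]$, regarded as functions of $a$.

\begin{lemma}\label{lem:algebra}
Let $s^1,\dots,s^n\in\R^I$, $\eps>0$ and $q\ge1$. Define
\[
V=\Big(\sum_{l=1}^n(V_{s^l}+\eps)^q\Big)^{1/q},\qquad w_i=p_iV-\frac12\partial_iV.
\]
Then $w_i\ge0$, $\sum_iw_i=V$, and for every $\xi\in\R^I$
\begin{equation}\label{eq:algebra}
\sum_{i,j}\partial_jw_i\,\xi_i\xi_j-\frac12\sum_i\partial_iV\,\xi_i^2\le0.
\end{equation}
\end{lemma}

\begin{proof}
All functions involved are unchanged when the same constant is added to every $a_i$. So $\sum_i\partial_iV=0$ and $\sum_iw_i=V$. Let a prime denote differentiation in the direction $\xi$, and put $\theta=\xi-\E\xi$, so that $p_i'=-p_i\theta_i$. Since $\sum_iw_i\xi_i=V\,\E\xi-\frac12V'$, the left-hand side of \eqref{eq:algebra} equals
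\[
\mathcal LV:=-\frac12V''-\frac12\sum_i\partial_iV\,\theta_i^2-V\,\E[\theta^2].
\]
Consider first a single variance $V_s$, and let $\sigma=s-\E s$. Then
\[
\partial_iV_s=-p_i(\sigma_i^2-V_s),\qquad V_s'=-\E[\sigma^2\theta],\qquad V_s''=\E[\sigma^2\theta^2]-2\,\E[\sigma\theta]^2-V_s\,\E[\theta^2].
\]
Hence $p_iV_s-\frac12\partial_iV_s=\frac12p_i(\sigma_i^2+V_s)\ge0$, and by the Cauchy--Schwarz inequality
\[
\mathcal LV_s=\E[\sigma\theta]^2-\E[\sigma^2]\,\E[\theta^2]\le0.
\]
Both inequalities persist for $V_l:=V_{s^l}+\eps$. Now $V=\Phi(V_1,\dots,V_n)$, where $\Phi$ is smooth, convex, increasing and $1$-homogeneous on $(0,\infty)^n$. Thus $V=\sum_l\partial_l\Phi\,V_l$, $\partial_iV=\sum_l\partial_l\Phi\,\partial_iV_l$ and $V''\ge\sum_l\partial_l\Phi\,V_l''$. It follows that $w_i\ge0$ and $\mathcal LV\le\sum_l\partial_l\Phi\,\mathcal LV_l\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main3}]
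Balls without a specified centre are centred at $o$, and $C,L$ denote constants depending only on $K,N,R,t$. Apply Proposition \ref{prop:cm}(ii) to the support of the optimal plan. We obtain $Y\subset\bar B_R$ and $\psi$, which we normalise by $\max_Y\psi=0$. The set of all pairs $(x,y)\in\X\times Y$ such that $y$ realises $\varphi_Y(x)$ is $c$-cyclically monotone. Its splitting set $\Sigma$ is $\m$-null, by Lemma \ref{lem:cover} and Corollary \ref{cor:bisector}. For $x\notin\Sigma$, let $T_t(x)$ be the point at time $t$ of the only geodesic in $\G_Y(x)$. This map is continuous on $\X\setminus\Sigma$ and agrees $\mu$-almost everywhere with the one in the statement.

\textbf{Step 1}: a family of solutions labelled by points. For $z\in\X$ define
\[
f=\min\Big\{3R^2,\ \min_{y\in Y}\Big(\frac{\di_y^2}{2(1-t)}-\psi(y)\Big)\Big\},\qquad f^z=f+\min\{\di_z^2/2,\,1\}.
\]
Let $x\in B_R\setminus\Sigma$. By \eqref{eq:convex} and $\varphi_Y(x)\le2R^2$, the minimum defining $Q_tf(x)$ is attained only at $T_t(x)$. Consequently
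\begin{equation}\label{eq:label}
\text{the continuous function }z\mapsto Q_tf^z(x)\text{ attains its minimum only at }z=T_t(x).
\end{equation}
By Lemmas \ref{lem:lap} and \ref{lem:two}, a truncated squared distance $\min\{\di_y^2/2,M\}$ has Laplacian at most $\Lambda_{\sqrt{2M}+1}$ on all of $\X$. The property $P_sf\le f+\lambda s$ passes to infima. So Lemma \ref{lem:HL} shows that, for all $z\in\X$ and $\tau\in[0,t]$,
\begin{equation}\label{eq:uniform}
Q_\tau f^z\text{ is }L\text{-Lipschitz}\qquad\text{and}\qquad\Delta Q_\tau f^z\le C\ \text{ on }\X.
\end{equation}

Let $R'=2R+L+1$ and $\eps\in(0,1)$. Choose a maximal $\sqrt\eps$-separated set $\{z_i\}_{i\in I}$ in $\bar B_{R'}$, and put $f_i(\tau,x)=Q_\tau f^{z_i}(x)$. Fix $1$-Lipschitz functions $g_1,\dots,g_n$, and $q\ge1$ such that $n^{1/q}\le2$. We apply Lemma \ref{lem:algebra} with $s^l_i=g_l(z_i)$. Evaluating at $a_i=f_i(\tau,x)/\eps$, we regard $p_i$, $V$ and $w_i$ as Lipschitz functions of $(\tau,x)$.

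\textbf{Step 2}: the variance stays of order $\eps$. At $\tau=0$, the weights $p_i$ are proportional to $\exp(-\min\{\di^2(x,z_i)/2,1\}/\eps)$. For $x\in B_{R'}$ some $z_i$ lies within distance $\sqrt\eps$ of $x$, and therefore $p_i\le C\exp(-\di^2(x,z_i)/(C\eps))$ for every $i$. By \eqref{eq:BG}, at most $Cj^N$ of the points $z_i$ lie in $B_{j\sqrt\eps}(x)$, for each $j\ge1$. Hence
\begin{equation}\label{eq:initial}
V(0,x)\le2\Big(\eps+\sum_ip_i\,\di^2(x,z_i)\Big)\le C\eps\qquad\text{for }x\in B_{R'}.
\end{equation}
The matrix $\scal{\nabla f_i}{\nabla f_j}$ is positive semidefinite almost everywhere, so it can replace $\xi_i\xi_j$ in \eqref{eq:algebra}. Together with the Hamilton--Jacobi equation, this gives
\[
\partial_\tau V+\sum_i\scal{\nabla w_i}{\nabla f_i}\le0.
\]
Let $\chi=(R'-L\tau-\di_o)^+$. For almost every $\tau$,
\[
\frac{\mathrm d}{\mathrm d\tau}\int\chi V\de\m\le\int\Big(V\partial_\tau\chi+\sum_iw_i\scal{\nabla\chi}{\nabla f_i}\Big)\de\m-\sum_i\int\scal{\nabla(\chi w_i)}{\nabla f_i}\de\m.
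\]
Recall that $w_i\ge0$ and $\sum_iw_i=V$. By \eqref{eq:uniform}, the first integral on the right is nonpositive and the remaining term is at most $C\int\chi V\de\m$. Since $\chi\ge1$ on $B_R$, Gronwall's lemma, \eqref{eq:initial} and \eqref{eq:BG} give
\begin{equation}\label{eq:variance}
\int_{B_R}V(t,\cdot)\de\m\le C\eps\,\m(B_R).
\end{equation}

\textbf{Step 3}: conclusion. From now on $\tau=t$. Let $b=\sum_ip_i\nabla f_i$, so that $\nabla p_i=-p_i(\nabla f_i-b)/\eps$, and set
\[
J:=\sum_ip_i|\nabla f_i-b|^2=-\eps\sum_i\scal{\nabla p_i}{\nabla f_i}.
\]
Testing $\Delta f_i\le C$ with $\chi p_i$ and summing over $i$, we get $\int_{B_R}J\de\m\le C\eps\,\m(B_R)$. The Lipschitz functions $v_l^\eps=\sum_ip_i\,g_l(z_i)$ satisfy
\[
|\nabla v_l^\eps|=\frac1\eps\Big|\sum_ip_i\big(g_l(z_i)-v_l^\eps\big)(\nabla f_i-b)\Big|\le\frac{\sqrt{VJ}}{\eps}.
\]
By \eqref{eq:variance} and the Cauchy--Schwarz inequality,
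\begin{equation}\label{eq:BV}
\int_{B_R}\max_l|\nabla v_l^\eps|\de\m\le C\,\m(B_R).
\end{equation}

Finally, let $x\in B_R\setminus\Sigma$ and let $O$ be an open neighbourhood of $T_t(x)\in B_{R'}$. By \eqref{eq:label} and compactness there is $\kappa>0$ such that, for small $\eps$, we have $p_i(t,x)\le e^{-\kappa/\eps}$ whenever $z_i\notin O$. Since $I$ has at most $C\eps^{-N/2}$ elements, $v_l^\eps(x)\to g_l(T_t(x))$ as $\eps\to0$. The convergence is bounded, so it holds in $L^1(B_R)$. For disjoint open sets $U_l\subset B_R$, estimate \eqref{eq:BV} then gives $\sum_l|D(g_l\circ T_t)|(U_l)\le C\,\m(B_R)$. The constant does not depend on $n$ or on the functions $g_l$, and the proof is complete.
\end{proof}

\begin{remark}\label{rmk:endpoint}
The restriction $t<1$ is necessary. For $\alpha>0$, the Grushin half-plane $[0,\infty)\times\R$ with metric $\mathrm dr^2+r^{-4\alpha}\mathrm dv^2$ and a suitable weighted measure is an $\RCD(0,N)$ space for large $N$ \cite{PW22,DHPW23}. The nearest point projection $T(r,v)=(0,v)$ is an optimal map from any compactly supported measure to its image. On the boundary, the distance is a multiple of $|v-v'|^{1/(1+2\alpha)}$. So every H\"older function of $v$ with this exponent has the form $g\circ T$ with $g$ Lipschitz. Some of these functions have infinite variation on every interval, and therefore $T$ does not have bounded variation on any nonempty open set.
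\end{remark}

\end{document}
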